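# The Price of Temporal Privacy in Event-Triggered Nash Equilibrium Seeking for Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encryption hides what players transmit, but not who transmits or when. Under event-triggering, this traffic pattern depends on the private cost functions. This paper determines, up to constant factors, how many transmissions are needed to hide it. We consider $N$ players on any connected graph who track the Nash equilibrium of a time-varying aggregative game to accuracy $\alpha$. The infinite traffic pattern must be $(\epsilon,\delta)$-differentially private against an arbitrary change of one player's costs. The answer does not depend on $\epsilon$ and has a phase transition at $\delta\asymp1/(N\alpha)$. Below it, every algorithm must transmit at a positive rate however rarely the game changes, and we find the optimal rate. Above it, communication can be proportional to the variation of the game, and the optimal coefficient grows only logarithmically in $1/\delta$. An algorithm based on stochastic triggering and quantization attains this coefficient and converges exactly when the game settles. Protecting unencrypted values as well has the higher threshold $\delta\asymp\min\{1,1/(N\alpha^2)\}$. The lower bounds hold for all interactive algorithms.

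## 1 Introduction

In an aggregative game, each cost depends on the player's own decision and on the average decision. Distributed Nash equilibrium (NE) seeking requires the players to exchange estimates of this average [1], which exposes their costs. Differential privacy [2] has been obtained by adding noise [3,4] and, in distributed optimization, by stochastic quantization [5].

Meng and Ma [6] recently added a second goal, *temporal privacy*. They combine a stochastic event-trigger with a stochastic quantizer, aiming to protect both the times and the values of transmissions over infinitely many iterations while saving communication. Their analysis treats a static game and, following [4], pairs of costs that agree near the NE. It gives no bound on the number of transmissions.

This leaves open whether temporal privacy and the savings of event-triggering are compatible at all. In a static game a fixed schedule hides the timing for free. The conflict appears when costs change at unpredictable times, which is also when event-triggering is most useful. The network should stay quiet while nothing changes, yet its activity should not reveal the changes of any one player. Encryption does not remove this conflict.

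Timing leakage has been studied for event-driven wireless devices [7] and for remote estimation of a Markov source, where [8] gives attacks and a heuristic defense. Without privacy, optimal message counts for distributed counting are known [9], and [10] measures communication against the variability of the input. Joseph et al. [11] track a changing average under local privacy with users who report in every epoch. The closest lower bound is due to Cohen et al. [12]. They show that, for small $\epsilon$ and a long horizon, a centralized monitor that detects $k$ events with event-level privacy needs $\delta$ of order $1/k$, which sampling attains. This anticipates the location of our first threshold, but it concerns a single alarm and does not count messages. To our knowledge, no matching bounds on communication under temporal privacy were known.

Let $\gamma$ be the domination number of the graph, and put
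$$\delta_{\rm t}=\frac1{N\alpha},\qquad \delta_{\rm v}=\min\Big\{1,\frac1{N\alpha^2}\Big\}.$$
The contributions are as follows, with $c$ a small and $C$ a large constant.

1) We determine the optimal communication under temporal privacy for every connected graph and every finite $\epsilon$ (Theorem 3, the main result).

| Privacy level | Optimal order of the number of transmissions |
|---|---|
| $\delta\le c\delta_{\rm t}$ | $\gamma+\min\{N,\alpha^{-2},(\delta N\alpha^2)^{-1}\}$ per iteration, however slowly the game varies |
| $C\delta_{\rm t}\le\delta\le c$ | $\gamma/\alpha+\alpha^{-2}\log(2+\delta_{\rm v}/\delta)$ per unit of variation |

In particular, for $\delta\le1/N$, event-triggering saves at most a constant factor over periodic communication.

2) We design an algorithm that attains the second bound. It protects arbitrary changes of a player's costs over the infinite horizon, and it converges almost surely to the exact NE when the game settles (Theorems 1 and 2).

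3) We show that protecting times and unencrypted values together has threshold $\delta\asymp\delta_{\rm v}$ (Theorem 4). The logarithm above therefore measures the distance from this second threshold.

**Notations.** $\|\cdot\|_\infty$ is the maximum norm and $\Pi$ is the projection onto $[0,1]$. TV and KL denote total variation distance and Kullback–Leibler divergence. We use Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$. The constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $\ell$ and $\mu$ from Assumption 2.

## 2 Preliminaries and Problem Formulation

### 2.1 Aggregative Game

At iteration $k=0,1,\dots$, player $i\in\{1,\dots,N\}$ chooses $x_i\in[0,1]$ and has cost $f_i^k(x_i,\bar x)$, where $\bar x=\frac1N\sum_jx_j$. A *game* is a sequence $\mathbf F=(f_i^k)_{i,k}$, fixed in advance. Only player $i$ learns $f_i^k$, and it does so at iteration $k$. Put $F_i^k(x,u)=\partial_xf_i^k(x,u)+\frac1N\partial_uf_i^k(x,u)$.

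**Assumption 1.** Each $f_i^k$ is continuously differentiable, $f_i^k(x_i,\bar x)$ is convex in $x_i$ when the other decisions are fixed, and $F_i^k(\cdot,u)$ is strictly increasing.

The *response* $r_i^k(u)$ is the unique solution $x$ of $x=\Pi[x-F_i^k(x,u)]$.

**Assumption 2.** For known constants $\ell\ge1$ and $0<\mu\le1/2$, all difference quotients of $r_i^k$ on $[0,1]$ lie in $[-\ell,1-\mu]$.

A profile is a NE exactly when $x_i=r_i^k(\bar x)$ for all $i$. Let $\bar r^k=\frac1N\sum_ir_i^k$. The function $u-\bar r^k(u)$ has slope at least $\mu$, so it has a unique zero $u^{*k}\in[0,1]$. The unique NE is $x_i^{*k}=r_i^k(u^{*k})$.

Define the variation and the displacement by
$$v_i^k=\|r_i^k-r_i^{k-1}\|_\infty\le1,\qquad V_T=\frac1N\sum_{i}\sum_{k=1}^Tv_i^k,$$
$$D(k',k)=\frac1N\sum_i\min\Big\{1,\sum_{k'<t\le k}v_i^t\Big\}.$$
For $k'\le k$ we have
$$\mu|u^{*k}-u^{*k'}|\le\frac1N\sum_i\|r_i^k-r_i^{k'}\|_\infty\le D(k',k).\tag{1}$$

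The players communicate over an undirected connected graph $\mathcal G$. A vertex dominates itself and its neighbors, and $\gamma$ is the least number of vertices that dominate all players.

**Definition 1 (Algorithm).** Each iteration is divided into slots $1,2,\dots$. In a slot, each player may broadcast one packet, a finite bit string, to its neighbors. This counts as one transmission. A player's action is a measurable function of its costs so far, the packets it received in earlier slots (with their times and senders), its private coins and a common random seed. Almost surely, finitely many packets are sent in each iteration. At the end of the iteration, player $i$ chooses $x_i^k$ from the same information.

As in distributed monitoring [9], communication is thus fast relative to changes of the game. Silence is allowed to carry information.

**Definition 2 (Accuracy and Rates).** An algorithm is *$\alpha$-accurate* if $\mathbb E\|\mathbf x^k-\mathbf x^{*k}\|_\infty\le\alpha$ for every $k$ and every game satisfying Assumptions 1 and 2. It has *rates $(M,R)$* if the number $K_T$ of transmissions up to iteration $T$ satisfies, uniformly over these games,
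$$\mathbb EK_T\le MV_T+RT+o(T).$$

Periodic communication has $M=0$ and $R>0$. The purpose of event-triggering is to achieve $R=0$.

### 2.2 Differential Privacy

The *traffic* is the list of triples (iteration, slot, sender) of all transmissions over the infinite horizon. The *transcript* consists of the traffic, the contents of all packets and the seed.

**Definition 3 (Adjacent).** Two games are adjacent if they differ only in the cost sequence of one player. The difference is otherwise arbitrary.

**Definition 4 (Differential Privacy).** An observation $Y$ is $(\epsilon,\delta)$-private if, for all adjacent $\mathbf F,\mathbf F'$ and all measurable $\mathcal O$,
$$\mathbb P(Y(\mathbf F)\in\mathcal O)\le e^\epsilon\,\mathbb P(Y(\mathbf F')\in\mathcal O)+\delta .$$
An algorithm is *temporally private* if its traffic is private, and *dually private* if its transcript is private.

Among $\alpha$-accurate, $(\epsilon,\delta)$-temporally private algorithms, let $R^*$ be the infimum of $R$ over all achievable rates $(M,R)$ with $M<\infty$. Let $M^*$ be the infimum of $M$ over all achievable rates $(M,0)$. The problem is to determine $R^*$ and $M^*$.

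## 3 Temporally Private Distributed NE Seeking

### 3.1 Privacy-Preserving Mechanism

For $\alpha,\delta\in(0,1]$, set
$$\frac1h=\Big\lceil\frac{100\ell}{\mu\alpha}\Big\rceil,\qquad n=\min\{N,h^{-2}\},\qquad s=\min\{\delta N/2,h^{-2}\}.$$
Suppose that $sh\ge1$, which holds if $\delta\ge202(\ell/\mu)\delta_{\rm t}$. Put
$$a=\lfloor\log_2(sh)\rfloor,\qquad b=\lfloor\log_2(nh)\rfloor,\qquad q=(b-a)/h .$$
Then $0\le a\le b$.

Responses are sent as tables on the grid $\mathcal U=\{h,2h,\dots,1\}$. Each entry passes through the stochastic quantizer $Q$ used in [6], which rounds to a neighboring multiple of $h$. It is unbiased and has variance at most $h^2/4$. Every use of $Q$ draws fresh coins.

At the start, each player privately becomes a *timekeeper* with probability $s/N$. Independently, it becomes a *sentinel* with probability $s/N$. These roles are never redrawn, and each has its own stochastic trigger.

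At iteration $k\ge1$, a timekeeper sends a *tick* with probability
$$v_i^k/\kappa,\qquad\text{where }\kappa=sh.\tag{2}$$
A sentinel first sends $y_i^0=Q(r_i^0)$. At iteration $k\ge1$, with probability $v_i^k$, it sends
$$y_i^k=Q\Big(r_i^{k-1}+\frac{r_i^k-r_i^{k-1}}{v_i^k}\Big).\tag{3}$$
Otherwise it sends no report, and $y_i^k=y_i^{k-1}$. The overshoot in (3) adapts the bias correction of [9] to signed, function-valued increments.

All other reports are requested at random. The ticks determine when these requests occur.

### 3.2 Algorithm Design

A connected graph has a connected dominating set with at most $3\gamma-2$ vertices [13]. Fix one, call its members *hubs*, and fix a rooted spanning tree on it. Assign each player to a hub that dominates it. Summing data held by the hubs, or informing all players, then takes $O(\gamma)$ transmissions.

Each tick starts one *round*. Let $t(j)$ be the iteration of round $j$, and define the checkpoints
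$$j_l=2^l(\lfloor j/2^l\rfloor-2),\qquad\text{so that}\qquad 2\cdot2^l\le j-j_l<3\cdot2^l .$$

**Algorithm 1.** At each iteration $k$, perform the following steps in predetermined slots.

a) **Stochastic event-triggering.** Timekeepers and sentinels apply (2) and (3). The ticks are counted up the tree, and a hub with count zero stays silent. If the total is positive, the root announces it and that many rounds are run. At $k=0$, rounds $0,\dots,3\cdot2^b$ are run.

b) **Quantized reports in round $j$.** The seed selects $q$ players independently and uniformly. In answer to each such *poll*, the selected player $i$ sends one packet. For each $l=a,\dots,b$, the packet contains $Q(r_i^{t(m)})$ for the last three multiples $m$ of $2^l$ in $[0,j]$, or all of them if there are fewer. If $2^l$ divides $j$ for $l=b$, a *census* is also taken. The seed selects $n$ distinct players uniformly, each sends $Q(r_i^{t(j)})$, and $A_j$ denotes the average of these tables.

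c) **Estimation in round $j\ge3\cdot2^b$.** Let $\Delta_l$ be the average of $Q(r_i^{t(j_l)})-Q(r_i^{t(j_{l+1})})$ over the $q2^l$ polls of the rounds $j'$ with $2^l\le j-j'<2^{l+1}$. The hubs compute
$$\hat r_j=A_{j_b}+\sum_{l=a}^{b-1}\Delta_l+\frac1s\sum_{\text{sentinels }i}\big(y_i^{t(j)}-y_i^{t(j_a)}\big),\tag{4}$$
and the root announces
$$\hat u_j=h\,\#\{u\in\mathcal U:u\le\hat r_j(u)\}.\tag{5}$$

d) **Calibration.** If $k=2^m$ with $m\ge1$, every player sends $r_i^k$ on a grid of mesh $h/(4m)$, to precision $\mu h/(4m)$. The root applies (5) to the average on this finer grid and announces the result.

e) **Decision update.** Set $x_i^k=r_i^k(\hat u)$, where $\hat u$ is the latest announced estimate.

Step c) is well defined. Indeed, $j_{l+1}<j_l<j'<j$, so both checkpoints are among those reported in round $j'$. Formula (4) is a multilevel estimator in the sense of [14]. Older changes are larger, but more polls have been taken since they occurred.

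**Remark 1.** All packets are padded to a common length of $O(\alpha^{-1}\log^2N)$ bits, and calibration data are split into such packets. The factor $\alpha^{-1}$ comes from tabulating general responses. If all responses are affine, the two entries $u=0,1$ suffice, and packets have $O(\log^2N)$ bits.

## 4 Convergence Analysis

The first lemma shows that the ticks measure the displacement of all players, although few players produce them.

**Lemma 1.** Use (2) with any $0<s\le N$ and $\kappa\ge1$, and suppose rounds $0,\dots,m$ are run at iteration $0$. Fix $k$, and let $J$ be the last round with $t(J)\le k$. Then
$$\mathbb E\,D(t(J-m),k)\le(4m+16)\kappa/s .$$

**Proof.** Let $y\ge4m\kappa/s$. If $D(0,k)\le y$, the event $D(t(J-m),k)>y$ is empty. Otherwise, let $k'$ be the largest iteration with $D(k',k)>y$. The event then implies that at most $m$ ticks occur in $(k',k]$.

Let $w_i=\min\{1,\sum_{k'<t\le k}v_i^t\}$. The players tick in this interval independently, and player $i$ does so with probability at least
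$$\frac sN\big(1-e^{-w_i/\kappa}\big)\ge\frac{sw_i}{2N\kappa}.$$
The expected number of players who tick therefore exceeds $sy/(2\kappa)\ge2m$. By the Chernoff bound, the event has probability at most $e^{-sy/(16\kappa)}$. Integrating over $y$ proves the claim. ∎

**Lemma 2.** Suppose that $\mathbb E(\hat r(u)-\bar r^k(u))^2\le\sigma^2$ for all $u\in\mathcal U$, and let $\hat u$ be computed from $\hat r$ by (5). Then $\mathbb E|\hat u-u^{*k}|\le3h+4\sigma/\mu$.

**Proof.** Applied to $\bar r^k$, formula (5) has error at most $h$. Replacing $\bar r^k$ by $\hat r$ changes the comparison at $u$ only if $|\hat r(u)-\bar r^k(u)|\ge\mu|u-u^{*k}|$. This has probability at most $\varphi(u-u^{*k})$, where $\varphi(t)=\min\{1,\sigma^2/(\mu t)^2\}$ and $\varphi(0)=1$. Finally,
$$h\sum_{u\in\mathcal U}\varphi(u-u^{*k})\le2h+\int_{\mathbb R}\varphi=2h+4\sigma/\mu.\qquad∎$$

**Theorem 1.** Under Assumptions 1 and 2, if $sh\ge1$, then Algorithm 1 is $\alpha$-accurate and has rates $(M,0)$ with
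$$M=O\Big(\frac\gamma\alpha+\frac1{\alpha^2}\log\Big(2+\frac{\delta_{\rm v}}\delta\Big)\Big).$$
If $V_\infty<\infty$, and in particular if the game is static, then $\|\mathbf x^k-\mathbf x^{*k}\|_\infty\to0$ almost surely.

**Proof.**

**Part I: Accuracy.** Define $y_i^k$ for every player as if it were a sentinel. Its entries lie in $[-1,2]$. Induction using (3) gives
$$\mathbb Ey_i^k=(1-v_i^k)r_i^{k-1}+v_i^kr_i^{k-1}+(r_i^k-r_i^{k-1})=r_i^k .$$
Since $y_i$ changes only when its trigger fires,
$$\mathbb E\big(y_i^k(u)-y_i^{k'}(u)\big)^2\le9\min\Big\{1,\sum_{k'<t\le k}v_i^t\Big\}.\tag{6}$$

Fix $k$, take $j=J$, and condition on all ticks. The ticks are independent of the seed, the sentinel roles, the sentinel triggers and the quantizers. The conditional means of the terms in (4) telescope to $\bar r^{t(J)}$. These terms are conditionally independent, because different levels use different polls.

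Write $D_l=D(t(J_l),k)$. At each $u\in\mathcal U$, the conditional variances are bounded as follows.

- The census has variance at most $h^2$, since either $n=N$ or $n=h^{-2}$.
- One poll at level $l$ has variance at most $D_{l+1}+h^2$, by (1) and because responses lie in $[0,1]$.
- The sentinel term has variance at most $s^{-2}(s/N)\cdot9ND_a=9D_a/s$, by (6).

The total is at most
$$\sigma^2=h^2+\sum_{l=a}^{b-1}\frac{D_{l+1}+h^2}{q2^l}+\frac{9D_a}s .$$
Lemma 1 with $m=3\cdot2^l$ gives $\mathbb ED_l\le28\cdot2^lh$. Since $2^a\le sh$ and $q=(b-a)/h$,
$$\mathbb E\sigma^2\le h^2+57h^2+252h^2\le(18h)^2 .$$
Lemma 2, applied conditionally, yields $\mathbb E|\hat u_J-u^{*t(J)}|\le3h+72h/\mu$.

A calibration misclassifies only grid points within one mesh of the equilibrium aggregate. There are at most three such points, so its error is at most $h/m$. The latest announcement comes from round $J$ or from a later calibration. In either case, (1) gives
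$$|\hat u-u^{*k}|\le|\hat u_J-u^{*t(J)}|+h+D(t(J),k)/\mu .$$
By Lemma 1 with $m=0$, the expectation is at most $92h/\mu$. Responses are $\ell$-Lipschitz, so $\mathbb E\|\mathbf x^k-\mathbf x^{*k}\|_\infty\le92\ell h/\mu\le\alpha$.

**Part II: Communication.** The expected number of ticks up to iteration $T$ is $V_T/h$. A tick and its round cost $O(\gamma+q)$ transmissions. Censuses cost $n/2^b\le2/h$ per round on average. After initialization, sentinels send $sV_T\le V_T/h^2$ packets in expectation. Initialization has bounded cost, and the calibrations cost a polynomial in $\log T$, uniformly over games. Hence
$$M=O\big(\gamma/h+(b-a+1)/h^2\big).$$
The claim follows from $b-a\le1+\log_2(n/s)$ and $n/s=O(1+\delta_{\rm v}/\delta)$.

**Part III: Exact convergence.** If $V_\infty<\infty$, there are almost surely finitely many ticks. Thus, for all large $m$ and $2^m\le k<2^{m+1}$,
$$|\hat u-u^{*k}|\le h/m+(V_\infty-V_{2^m})/\mu .$$
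The right side tends to zero. ∎

## 5 Privacy Analysis

### 5.1 Privacy of Algorithm 1

**Theorem 2.** Algorithm 1 is $(0,\delta)$-temporally private, even if the seed is revealed.

**Proof.** The traffic is determined by the seed, the set of sentinels and the outcomes of the triggers (2) and (3). A player's triggers depend only on its own costs and coins, and never on a received estimate. Run two games that differ at player $i$ with the same seed and coins. If $i$ has neither role, the two infinite traffic patterns coincide. This has probability at least $1-2s/N\ge1-\delta$. ∎

### 5.2 Limits on Arbitrary Algorithms

All lower bounds use the quadratic costs
$$f_i^k(x,u)=\Big(\frac12+\frac1{4N}\Big)x^2-\frac x2(u+\theta_i^k),\qquad\theta_i^k\in\{0,1\}.$$
They satisfy Assumptions 1 and 2, with $r_i^k(u)=(u+\theta_i^k)/2$. If $\bar\theta^k$ is the average of the $\theta_i^k$, then $x_i^{*k}=(\bar\theta^k+\theta_i^k)/2$.

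A *block* consists of $H+1$ iterations, called positions $0,\dots,H$. Its input is a vector $z\in\mathcal Z=\{1,\dots,H,\infty\}^N$. Player $i$ has $\theta_i=0$ before position $z_i$ and $\theta_i=1$ from then until the end of the block. Including the return to zero, the block contributes variation
$$V(z)=\frac1N\#\{i:z_i<\infty\}.$$

Given a law $\pi$ on $\mathcal Z$ and $\zeta\in(0,1)$, let $\tilde\pi=(1-\zeta)\pi+\zeta\,\mathrm{Unif}(\mathcal Z)$. Define an experiment $\mathbb P_z$ as follows. Choose $\nu$ uniformly from $\{1,\dots,B\}$. Give block $\nu$ the input $z$, give the other $B-1$ blocks independent inputs from $\tilde\pi$, and set all $\theta_i=0$ afterwards. Then run the algorithm.

Let $\omega$ collect $\nu$, the other blocks' inputs, the coins and the seed. Its law does not depend on $z$. An $\alpha$-accurate algorithm remains accurate in block $\nu$ under every $\mathbb P_z$. From now on, positions refer to block $\nu$.

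The next lemma removes $\epsilon$ from the problem. Its proof uses the principle that privacy implies generalization [15].

**Lemma 3.** Let $Y$ be an $(\epsilon,\delta)$-private observation with $\epsilon<\infty$. For any $H$, $\pi$ and $\eta>0$, one can choose $\zeta$ and $B$ so that the following hold.

(i) If $z$ and $z'$ differ in one coordinate, the laws of $(\nu,Y)$ under $\mathbb P_z$ and $\mathbb P_{z'}$ have TV distance at most $\delta':=\delta+\eta$.

(ii) If the algorithm has rates $(M,R)$ and $z\sim\pi$, the expected number of transmissions in block $\nu$ is at most $M\,\mathbb E_\pi V+R(H+1)+\eta$.

**Proof.** For $z\sim\tilde\pi$, all $B$ blocks are independent with law $\tilde\pi$. By Definition 2, the expected count in block $\nu$ is at most $M\mathbb E_{\tilde\pi}V+R(H+1)+o(1)$ as $B\to\infty$. Since $\pi\le\tilde\pi/(1-\zeta)$, claim (ii) holds for a small $\zeta$ and all large $B$. Fix this $\zeta$.

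For (i), let $z$ and $z'$ differ at player $i$, and put
$$g=\mathbf 1_{\{z\}}/\tilde\pi(z)-\mathbf 1_{\{z'\}}/\tilde\pi(z').$$
An event for $(\nu,Y)$ is given by indicator functions $\phi_1(Y),\dots,\phi_B(Y)$. Draw independent blocks $X_1,\dots,X_B\sim\tilde\pi$, and let $Y$ be the resulting observation. The difference between the probabilities of the event under $\mathbb P_z$ and $\mathbb P_{z'}$ equals $\mathbb ES$, where
$$S=\frac1B\sum_j\phi_j(Y)g(X_j).$$

Form $X'$ by resampling coordinate $i$ of every block from its conditional law given the other coordinates. Let $Y'$ be the observation on $X'$, and put $S'=\frac1B\sum_j\phi_j(Y')g(X_j)$. Given $(X',Y')$, the variables $g(X_j)$ are independent and centered. Hence $\mathbb E(S')^2\le\|g\|_\infty^2/B$.

The games $X$ and $X'$ are adjacent. Applying privacy conditionally on $(X,X')$ gives, for $y>0$,
$$\mathbb P(S>y)\le e^\epsilon\,\mathbb P(S'>y)+\delta\le\frac{e^\epsilon\|g\|_\infty^2}{By^2}+\delta .$$
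Moreover, $S\le U:=\#\{j:X_j=z\}/(B\tilde\pi(z))$, and $\mathbb E|U-1|\to0$. Taking $y=B^{-1/3}$, we obtain
$$\mathbb ES\le y+\mathbb P(S>y)+\mathbb E|U-1|\le\delta+o(1).$$
This is uniform over events and over the finitely many pairs $z,z'$. ∎

We next set up a testing problem. Assume $\alpha\ge1/N$ and $\beta:=400\alpha\le1/4$. Fix a window of positions $I=\{t-W+1,\dots,t\}\subseteq\{1,\dots,H\}$. Let $\pi_0$ be a law on $\{1,\dots,H,\infty\}$ that is positive on $I$ and satisfies
$$\pi_0(\infty)\ge\tfrac12,\qquad\rho:=\pi_0(I)\le N\alpha^2 .\tag{7}$$
Choose weights $w(\tau)\ge0$ on $I$ with sum $\beta$. Obtain $\pi_1$ from $\pi_0$ by moving mass $w(\tau)$ from $\infty$ to each $\tau\in I$. For $e=0,1$, let $\mathbb P_e$ be the mixture of the $\mathbb P_z$ in which $z_1=\infty$ and $z_2,\dots,z_N$ are independent with law $\pi_e$.

**Lemma 4.** For an $\alpha$-accurate algorithm, there is a test between $\mathbb P_0$ and $\mathbb P_1$ with both error probabilities at most $0.23$. It uses only the decision $x_1$ of player 1 at position $t$ and the number of players with $z_i\le t-W$.

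**Proof.** The statistic $2x_1-\frac1N\#\{i:z_i\le t-W\}$ estimates $\frac1N\#\{i:z_i\in I\}$ with mean absolute error at most $2\alpha$. Under either hypothesis, the latter quantity has variance at most $(\rho+\beta)/N\le401\alpha^2$. Its two means differ by $\beta(N-1)/N\ge200\alpha$. The statistic is therefore within $23\alpha$ of the relevant mean in expectation. Threshold it at the midpoint and apply Markov's inequality. ∎

Order packets by position, slot and sender. For $1\le\Lambda\le\infty$, let the *record* $Z$ consist of $\omega$, the pairs $(i,z_i)$ with $z_i\le t-W$, and the first $\Lambda$ packets in positions $1,\dots,t$, with their times, senders and contents. Let $K[\tau,t]$ be the number of recorded packets in positions $\tau,\dots,t$.

The following bound is the key step. It limits the information about a change at position $\tau$, including information conveyed by silence, in terms of the packets sent since $\tau$.

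**Lemma 5.** If Lemma 3(i) holds for the traffic, then the laws $P_0,P_1$ of $Z$ satisfy
$$\mathrm{KL}(P_0\|P_1)\le4\sum_{\tau\in I}\frac{w(\tau)^2}{\pi_0(\tau)}\big(\mathbb E_0K[\tau,t]+\delta'N\big).\tag{8}$$
If $H=1$ and $\pi_0$ is uniform, (8) holds without the term $\delta'N$ and without any privacy assumption.

**Proof.** Fix $\omega$. A given record occurs exactly when each player's input agrees with the revealed pairs and each player, on receiving the recorded packets, acts as recorded. Its likelihood is therefore a product with one factor for each $z_i$. This is the standard rectangle property of protocols [16].

Let $P^{(i)}$ be the law of $Z$ when only $z_i$ is drawn from $\pi_1$ instead of $\pi_0$. The product form gives $dP_0/dP_1=\prod_{i\ge2}dP_0/dP^{(i)}$, so
$$\mathrm{KL}(P_0\|P_1)=\sum_{i\ge2}\mathrm{KL}(P_0\|P^{(i)}).\tag{9}$$

By convexity, we may bound the $i$th term after also conditioning on the other inputs $z_{-i}$. Let $I_i$ be the set of $\tau\in I$ for which $z_i=\tau$ and $z_i=\infty$ give different records. All values of $z_i$ outside $I_i\cup\{1,\dots,t-W\}$ give the same record. Their total mass is some $p\ge1/2$ under $\pi_0$, and it is $p-G$ under $\pi_1$, where $G=\sum_{\tau\in I_i}w(\tau)\le1/4$. The two laws agree on $\{1,\dots,t-W\}$.

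By data processing, the conditional divergence is at most
$$-\sum_{\tau\in I_i}\pi_0(\tau)\log\Big(1+\frac{w(\tau)}{\pi_0(\tau)}\Big)-p\log\Big(1-\frac Gp\Big)
\le\frac12\sum_{\tau\in I_i}\frac{w(\tau)^2}{\pi_0(\tau)}+2G^2 .$$
Here we used $\log(1+y)\ge y-y^2/2$ for $y\ge0$, and $-\log(1-y)\le y+y^2$ for $0\le y\le1/2$. Since $\rho\le1/2$, the Cauchy–Schwarz inequality gives $2G^2\le\sum_{\tau\in I_i}w(\tau)^2/\pi_0(\tau)$. Consequently,
$$\mathrm{KL}(P_0\|P^{(i)})\le2\sum_{\tau\in I}\frac{w(\tau)^2}{\pi_0(\tau)}\,\mathbb P_0(\tau\in I_i).\tag{10}$$

Let $E_{i\tau}$ be the event that player $i$ sends a recorded packet in positions $\tau,\dots,t$. If $\tau\in I_i$, the runs with $z_i=\tau$ and $z_i=\infty$ first differ in a transmission of player $i$, at a position no earlier than $\tau$. Thus $E_{i\tau}$ occurs in at least one of the two runs. This event is determined by $\nu$ and the traffic, so Lemma 3(i) gives
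$$\mathbb P_0(\tau\in I_i)\le\mathbb P_0(E_{i\tau}\mid z_i=\tau)+\mathbb P_0(E_{i\tau}\mid z_i=\infty)\le2\big(\mathbb P_0(E_{i\tau})+\delta'\big).$$
When $H=1$ and $\pi_0$ is uniform, the middle expression equals $2\mathbb P_0(E_{i\tau})$. Finally, $\sum_i\mathbb P_0(E_{i\tau})\le\mathbb E_0K[\tau,t]$. Substituting into (9) and (10) proves both claims. ∎

### 5.3 Optimal Trade-off

**Theorem 3.** There are an absolute constant $c>0$ and a constant $C=C(\ell,\mu)$ with the following property. Let $\mathcal G$ be any connected graph, and let $1/N\le\alpha\le c$, $0\le\delta\le c$ and $0\le\epsilon<\infty$.

(a) If $\delta\le c\delta_{\rm t}$, then $M^*=\infty$ and, with $1/0=\infty$,
$$R^*\asymp\gamma+\min\Big\{N,\ \frac1{\alpha^2},\ \frac1{\delta N\alpha^2}\Big\}.$$

(b) If $\delta\ge C\delta_{\rm t}$, then $R^*=0$ and
$$M^*\asymp\frac\gamma\alpha+\frac1{\alpha^2}\log\Big(2+\frac{\delta_{\rm v}}\delta\Big).$$

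**Proof.** Throughout, $c$ is sufficiently small.

**Part I: Upper bounds.** Theorems 1 and 2 give the upper bound in (b).

For (a), first consider taking a census and announcing (5) at every iteration. This is $\alpha$-accurate by Lemma 2. Its traffic does not depend on the game, and $R=O(\gamma+n)$. This suffices when $\delta N<1$.

If $\delta N\ge1$, the following scheme is also available. Use only timekeepers, with $s=\delta N$ and $\kappa=1$. Each round consists of a census, and one round is run at $k=0$. At every iteration $k$, poll $q'=\lceil1/(sh^2)\rceil$ random players for $Q(r_i^k)-Q(r_i^{t(J)})$. Add the average of their answers to the latest census, and announce (5).

Given the ticks, this estimate of $\bar r^k$ is unbiased, with variance at most $h^2+(D(t(J),k)+h^2)/q'$. By Lemma 1, this bound has expectation at most $18h^2$, so Lemma 2 gives $\alpha$-accuracy. Privacy follows as in Theorem 2. The rates are $M=O(s(\gamma+n))$ and $R=O(\gamma+q')$. The better of the two schemes gives the upper bound in (a).

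In the remaining parts, fix an $\alpha$-accurate, temporally private algorithm with rates $(M,R)$.

**Part II: The graph terms.** Split the players into two sets whose sizes differ by at most one. One of these sets, say $S_1$, cannot be dominated by fewer than $\gamma/2$ vertices.

Take $H=1$. Let $z^\circ$ be the input in which nobody switches. Let $z^\bullet$ be an input in which exactly $n_1=\lceil\beta N\rceil\le401\alpha N$ players switch, all outside $S_1$. Write $K$ for the number of transmissions at position 1.

Run both inputs with the same $\omega$. Suppose the senders of the two runs at position 1 together fail to dominate some $i\in S_1$. Then $i$ makes the same decision in both runs, while its NE decisions differ by at least $200\alpha$. By accuracy and Markov's inequality, this has probability at most $0.01$. Hence
$$\mathbb P_{z^\circ}(K\ge\gamma/4)+\mathbb P_{z^\bullet}(K\ge\gamma/4)\ge0.99.\tag{11}$$

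If $R=0$, apply Lemma 3 with $\pi$ uniform on $\{z^\circ,z^\bullet\}$. Then $0.99\gamma/8\le401\alpha M/2+\eta$, so $M\ge\gamma/(2000\alpha)$.

In case (a), apply Lemma 3 with $\pi$ concentrated at $z^\circ$. Changing one player at a time shows that the two probabilities in (11) differ by at most $n_1\delta'$, which is below $0.01$ for small $\eta$. Thus $0.49\gamma/4\le2R+\eta$, and
$$R\ge\gamma/20.\tag{12}$$
In particular, $M^*=\infty$.

**Part III: The remaining term in (a).** Keep $H=1$ and $\pi$ concentrated at $z^\circ$. Put
$$s_0=\max\{1,\delta N\}\le c/\alpha,\qquad\rho=\min\Big\{N\alpha^2,\frac1{400s_0}\Big\},\qquad\Lambda=\lceil300R\rceil .$$
Choose $\eta\le R$ so small that $\delta'N\le2s_0$. Use the testing problem with $I=\{1\}$ and $\pi_0(1)=\rho$.

Lemma 3(ii) gives $\mathbb P_{z^\circ}(K>\Lambda)\le0.01$. By Lemma 3(i), each switching player increases this probability by at most $\delta'$. Therefore, for $e=0,1$,
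$$\mathbb P_e(K>\Lambda)\le0.01+2s_0(\rho+\beta)\le0.02 .$$

When $K\le\Lambda$, the record determines the decision of player 1. Apply the test of Lemma 4 as if the record were complete. Both error probabilities are at most $1/4$, so $\mathrm{TV}(P_0,P_1)\ge1/2$. Pinsker's inequality and (8) now give
$$\Lambda+2s_0\ge\frac\rho{8\beta^2}=\frac1{8\cdot400^2}\min\Big\{N,\frac1{400s_0\alpha^2}\Big\}.$$
Since $s_0\le cN$ and $s_0\le c^2/(s_0\alpha^2)$, the term $2s_0$ is at most half of the right side. By (12), $\Lambda\le320R$. Hence $R\gtrsim\min\{N,1/(s_0\alpha^2)\}$, which completes (a).

**Part IV: The logarithmic term in (b).** Let $R=0$, so that $M>0$ by Part II. Put $A=32\cdot400^2$.

**Case I: $\delta_{\rm v}/\delta\ge A^2$.** For a large integer $m$, take $H=2m$, $\pi_0(\tau)=1/(4m)$ for finite $\tau$, and $\pi_0(\infty)=1/2$. Let
$$\rho_0=\min\{1,N\alpha^2\}=N\alpha^2\delta_{\rm v},\qquad W=\lfloor\rho_0m\rfloor .$$
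Then (7) holds for each $t\in\{m+1,\dots,2m\}$. Apply Lemma 3 with $\pi$ equal to the law of $z$ under $\mathbb P_0$. This law does not depend on $t$, and the block contains at most $M+\eta$ transmissions in expectation.

Choose $w_1,\dots,w_W\ge0$ with sum $\beta$, and set $w(t-d+1)=w_d$ and $\Lambda=\infty$. By Lemmas 4 and 5 and Pinsker's inequality, for every such $t$,
$$\frac12\le16m\sum_{d=1}^Ww_d^2\big(\mathbb E_0K[t-d+1,t]+\delta'N\big).$$
Each transmission is counted in at most $d$ windows of length $d$. Averaging over $t$ and letting $\eta\to0$ gives
$$1\le32m\sum_{d=1}^Ww_d^2\Big(\frac{Md}m+\delta N\Big).$$
Take $w_d$ proportional to $(Md/m+\delta N)^{-1}$. Then
$$32\beta^2\ge\frac1m\sum_{d=1}^W\frac1{Md/m+\delta N}\ \xrightarrow[m\to\infty]{}\ \frac1M\log\Big(1+\frac{M\rho_0}{\delta N}\Big).$$
With $y=AM\alpha^2$, this reads $(e^y-1)/y\ge\delta_{\rm v}/(A\delta)$. Since $(e^y-1)/y\le e^y$,
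$$AM\alpha^2\ge\log\frac{\delta_{\rm v}}{A\delta}\ge\frac12\log\frac{\delta_{\rm v}}\delta .$$

**Case II: $\delta_{\rm v}/\delta<A^2$.** For $c\le A^{-2}$ we have $\delta_{\rm v}<1$, that is, $N\alpha^2>1$. Thus (7) holds with $H=1$ and $\pi_0$ uniform. Again let $\pi$ be the law of $z$ under $\mathbb P_0$, and take $\Lambda=\infty$. Lemmas 3(ii) and 4 and the last claim of Lemma 5 give $1/2\le8\beta^2(M+\eta)$. Hence $M\gtrsim\alpha^{-2}$. This suffices because the logarithm in (b) is bounded in this case.

Together with Part II, the two cases prove (b). ∎

**Remark 2.** The bound on $M$ in Part II and the argument of Case II do not use privacy. Hence, when $N\alpha^2\ge1$, even a non-private algorithm with $R=0$ needs $M\gtrsim\gamma/\alpha+\alpha^{-2}$. In this range, temporal privacy costs at most a logarithmic factor all the way down to its threshold.

Finally, we let the eavesdropper read the packets, as in [6].

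**Theorem 4.** The constants in Theorem 3 can be chosen so that, under the same conditions on $\mathcal G$, $\alpha$, $\delta$ and $\epsilon$, the following hold. If $\delta\le c\delta_{\rm v}$, no $\alpha$-accurate algorithm is $(\epsilon,\delta)$-dually private, whatever its communication. If $\delta\ge C\delta_{\rm v}$, there is an $\alpha$-accurate, $(0,\delta)$-dually private algorithm with $R=0$ and the optimal order $M\asymp\gamma/\alpha+\alpha^{-2}$.

**Proof.** If $\delta\ge C\delta_{\rm v}$ with $C$ large, then $s=h^{-2}$. Remove the polls, censuses and calibrations from Algorithm 1, and replace (4) by $\frac1s\sum_{\text{sentinels}}y_i^{t(j)}$. Given the ticks, this estimate is unbiased and has variance at most $4/s=4h^2$. Accuracy and the rates follow as in Theorem 1. The costs of a player with neither role affect no packet, which gives dual privacy. Optimality follows from Theorem 3(b).

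For the impossibility claim, replace $\alpha$ by $\max\{\alpha,N^{-1/2}\}$. Accuracy is preserved, and now $\delta_{\rm v}=1/(N\alpha^2)$. We still have $\beta\le1/4$, because $N\ge1/c$. Apply Lemma 3(i) to the transcript, with $H=1$ and $\pi$ uniform. Take $\pi_0$ uniform, and let $Z$ now consist of $\nu$, the seed and all packets up to the end of block $\nu$.

Given $\nu$ and the seed, the private coins and inputs of different players are independent. The rectangle property therefore gives (9) again. It also shows that the conditional law of player 1's decision given $Z$ is the same under both hypotheses. Lemma 4 then yields $\mathrm{KL}(P_0\|P_1)\ge1/2$.

Let $p_1$ and $p_\infty$ be the densities of $Z$ under $\mathbb P_0$ given $z_i=1$ and $z_i=\infty$. The density of $P^{(i)}$ is at least $(p_1+p_\infty)/4$, and it differs from that of $P_0$ by $\beta(p_1-p_\infty)$. Bounding KL by the $\chi^2$ divergence gives
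$$\mathrm{KL}(P_0\|P^{(i)})\le4\beta^2\int\frac{(p_1-p_\infty)^2}{p_1+p_\infty}\le4\beta^2\int|p_1-p_\infty|\le8\beta^2\delta'.$$
Summing over $i$ and letting $\eta\to0$, we obtain $\delta\ge1/(16\beta^2N)=\delta_{\rm v}/(16\cdot400^2)$. ∎

**Remark 3.** Algorithm 1 leaves about $2s$ randomly chosen players unprotected and hides all others perfectly. One might hope to replace this risk by a finite $\epsilon$ and a much smaller $\delta$. Theorem 3 shows that this is impossible over an infinite horizon. The scale $\alpha^{-2}$ behind Theorem 4 is familiar from tracing attacks on released averages [17]. Under temporal privacy, the required value of $\delta N$ falls to the order of $\alpha^{-1}$.

## 6 Example

Consider an $N$-player version of the energy consumption game in [6], with decisions scaled to $[0,1]$ and changing targets $\hat x_i^k$:
$$f_i^k(x_i,\bar x)=(x_i-\hat x_i^k)^2+(\lambda\bar x+\lambda_0)x_i,\qquad\lambda\ge0 .$$
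Here $r_i^k(u)=\Pi[(2\hat x_i^k-\lambda_0-\lambda u)/(2+\lambda/N)]$. Assumptions 1 and 2 hold with $\ell=\max\{1,\lambda/2\}$ and $\mu=1/2$, and $v_i^k\le|\hat x_i^k-\hat x_i^{k-1}|$.

Take $\alpha=N^{-1/2}$ with $N$ large, and a network with $\gamma\le\sqrt N$. For $C/\sqrt N\le\delta\le c$, Algorithm 1 sends $O(\log(1/\delta))$ packets per unit change in one consumer's target, plus $o(T)$ in total. For $1/N\le\delta\le c/\sqrt N$, every temporally private algorithm that is accurate under Assumptions 1 and 2 has $R\gtrsim1/\delta$. For $\delta\le1/N$, this bound becomes $R\gtrsim N$, the cost of having every consumer report at every iteration.

## 7 Conclusion

This paper determined the communication cost of temporal privacy in NE tracking, up to constant factors, on every connected graph. The savings of event-triggering survive over an infinite horizon when $\delta$ is at least of order $1/(N\alpha)$, and they then depend only logarithmically on $\delta$. Below this threshold a positive transmission rate is unavoidable, and no finite $\epsilon$ helps. The constants were not optimized. The results count transmissions and concern scalar decisions and cost sequences fixed in advance. The optimal number of bits for general responses, and costs that adapt to the observed traffic, remain open.
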